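\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\renewcommand{\d}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{All Limit Laws of the Alternative Estimator for the Langevin Equation with Stationary-Increment Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine all limit laws of the alternative, or second moment, estimator in the Langevin equation with ergodic stationary-increment Gaussian noise, together with their domains of attraction. Nothing else is assumed about the noise or the normalization. A non-normal limit forces the rate to be regularly varying and the spectral measure to have regularly varying singularities at fixed frequencies. The limit is then a sum of independent Rosenblatt-type variables of a common index and a normal variable. The results apply equally to the empirical variance of any stationary Gaussian process or sequence. The main step is a rigidity theorem: a positive Hilbert--Schmidt convolution operator whose spectra on intervals of all lengths are proportional has a modulated homogeneous kernel.
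\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

We are concerned with estimating $\theta>0$ from one path of
\begin{equation}\label{eq:langevin}
\d X_t=-\theta X_t\,\d t+\d G_t,\qquad X_0=0,
\end{equation}
where $G$ is a centered Gaussian process with stationary increments. Sottinen and Viitasaari \cite{SV} proved in this generality that the Alternative Estimator (AE) of Hu and Nualart \cite{HN} is consistent under ergodicity. They gave a sufficient condition for asymptotic normality, and expected normality to fail for fractional noise with Hurst index above $3/4$. Every continuous stationary Gaussian process solves a Langevin equation, so their setting raises a general question: \emph{which laws can be limits of the AE, and for which noises?} We answer both parts. The answer plays for the AE the role that the stable laws and their domains of attraction play for sums of independent variables.

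Normal limits are well understood; see \cite{BM,CZ,DEV,EC,NV} for criteria and Berry--Esseen bounds. Non-normal limits go back to Rosenblatt \cite{R61}, Taqqu \cite{T75} and Dobrushin and Major \cite{DM}, who assume a regularly varying covariance. The fractional Ornstein--Uhlenbeck case is treated in \cite{HNZ}. Rosenblatt \cite{R81} and Giraitis \cite{Gi} allow finitely many singular frequencies, and asymmetric singularities appear in models of seasonal long memory \cite{Ar}. These non-central limit theorems give sufficient conditions. Neufcourt and Viens \cite[Section 5]{NV} point out the lack of general criteria for non-normal convergence, and raise the possibility of limits with both a normal and a non-normal component.

In the converse direction, Sevast'yanov \cite{Se} and Nourdin and Poly \cite{NP} describe the limits of arbitrary Gaussian quadratic forms. Stationarity plays no role there, and many of those laws turn out to be impossible here. Lamperti's theorem \cite{La} yields regular variation, but it starts from the convergence of a whole process. A limit theorem for an estimator supplies only one marginal law, that is, only the eigenvalues of a covariance operator. Our problem is therefore an inverse spectral problem. We solve it with Krein's continuous analogues of orthogonal polynomials \cite{De,Kr}. The homogeneous measures that emerge are also known from the theory of de Branges spaces; see \cite{MP}.

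The plan is as follows. Section \ref{sect:prelim} reduces the problem to one about eigenvalues. Section \ref{sect:ae} contains the classification, the domains of attraction, the rigidity theorem and the case of discrete observations. Section \ref{sect:examples} gives examples and Section \ref{sect:conclusions} concludes. The lemmas are proved in Appendix \ref{apx}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sect:prelim}

\subsection{Gaussian Setting}

The noise $G$ is continuous, starts from zero and is not identically zero. Its variance function is $\int|\e^{ixt}-1|^2x^{-2}\mu(\d x)$ for a symmetric measure $\mu$ that integrates $(1+x^2)^{-1}$, and this formula extends $G$ to the whole line. The stationary solution $U_t=\int_{-\infty}^t\e^{-\theta(t-s)}\,\d G_s$ has autocovariance
$$
r(t)=\int\e^{ixt}\,m(\d x),\qquad m(\d x)=\frac{\mu(\d x)}{\theta^2+x^2},
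$$
and $X_t=U_t-\e^{-\theta t}U_0$. The stationary variance $\psi(\theta)=m(\R)$ is smooth in $\theta$, with $\psi'<0$. The following assumption is equivalent to the ergodicity of $U$ and is in force throughout.

\begin{ass}[Ergodicity]\label{ass:ergodic}
The measure $\mu$ has no atoms.
\end{ass}

\begin{dfn}[AE]
The alternative estimator is $\tilde\theta_T=\psi^{-1}\big(T^{-1}\int_0^TX_t^2\,\d t\big)$. It is given an arbitrary value when the argument is outside the range of $\psi$.
\end{dfn}

Put
$$
w(T)=\frac{2}{T^2}\int_0^T\!\!\int_0^T|r(t-s)|^2\,\d s\,\d t,
\qquad
F_T=\frac{1}{T\sqrt{w(T)}}\int_0^T\big(U_t^2-\psi(\theta)\big)\,\d t .
$$
Thus $F_T$ is the standardized empirical variance of $U$.

\begin{lmm}[Linearization]\label{lmm:linear}
As $T\to\infty$,
$$
|\psi'(\theta)|\,w(T)^{-1/2}\,(\theta-\tilde\theta_T)-F_T\to0\quad\text{in probability}.
$$
There exist $a_T>0$ and $a'_T\in\R$ such that $a_T(a'_T-\tilde\theta_T)$ has a non-degenerate limit in law if and only if $F_T$ converges in law, say to $F$. In that case the limit is a positive affine image of $F$, and $a_T\sqrt{w(T)}$ tends to a positive constant.
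\end{lmm}

In this situation we say that \emph{the AE has the limit law $F$}.

\begin{rem}[Some notation]
The variables $\xi_0,\xi_1,\ldots$ are independent and standard normal. Constants $C$ may change from line to line, and $f\asymp g$ means $g/C\le f\le Cg$. Convergence of measures is vague convergence. The upper half-plane is $\C_+$, and $f^*(z)=\overline{f(\bar z)}$.
\end{rem}

\subsection{Convolution Operators}

For a positive Radon measure $\nu$ on $\R$, not necessarily symmetric, let
$$
\|\nu\|_\infty=\sup_x\nu([x,x+1]),\qquad
\|\nu\|_2^2=\sum_{n\in\mathbb Z}\nu([n,n+1))^2 .
$$
Let $\mathcal M$ be the set of $\nu$ with $\|\nu\|_2<\infty$. For $\nu\in\mathcal M$ define the positive operator $\Gamma_s(\nu)$ on $L^2[0,s]$ by
$$
\langle\Gamma_s(\nu)f,f\rangle=\int|\hat f|^2\,\d\nu,\qquad
\hat f(x)=\int_0^sf(t)\e^{-ixt}\,\d t .
$$
Its eigenvalues are $\lambda_1(s,\nu)\ge\lambda_2(s,\nu)\ge\cdots$. We omit $s$ when $s=1$.

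\begin{lmm}[Basic Properties]\label{lmm:basic}
Let $\nu\in\mathcal M$.
\begin{enumerate}
\item[(i)] We have $\|\Gamma_s(\nu)\|\asymp\|\nu\|_\infty$ and $\|\Gamma_s(\nu)\|_\HS\asymp\|\nu\|_2$, with constants depending only on $s$. The kernel of $\Gamma_s(\nu)$ is $k(t-u)$, where $k\in L^2_{\mathrm{loc}}$ is the distribution $\int\e^{ixt}\nu(\d x)$.
\item[(ii)] Translating or reflecting $\nu$ does not change the eigenvalues, and $\lambda_j(s,\nu)=\lambda_j(s\nu(\cdot/s))$. The eigenvalues are continuous in $s$, and $\lambda_1$ is subadditive in $s$.
\item[(iii)] If $\nu_n\to\nu$ and $\sup_n\|\nu_n\|_2<\infty$, then $\Gamma_s(\nu_n)\to\Gamma_s(\nu)$ strongly. The convergence is in norm if $\sup_n\|\mathbf 1_{\{|x|>K\}}\nu_n\|_\infty\to0$ as $K\to\infty$.
\end{enumerate}
\end{lmm}

The next lemma is the special case of \cite{NP,Se} that we need.

\begin{lmm}[Second Chaos]\label{lmm:chaos}
Let $\lambda_{T,1}\ge\lambda_{T,2}\ge\cdots\ge0$ and $2\sum_j\lambda_{T,j}^2=1$. The following are equivalent as $T\to\infty$: the variables $\sum_j\lambda_{T,j}(\xi_j^2-1)$ converge in law; each $\lambda_{T,j}$ has a limit $\lambda_j$; the sum $\sum_j\lambda_{T,j}^n$ converges for each $n\ge3$. The limits of these sums are then $\sum_j\lambda_j^n$, and they determine the $\lambda_j$. The limit law is that of
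$$
\sigma\xi_0+\sum_{j\ge1}\lambda_j(\xi_j^2-1),\qquad\sigma^2=1-2\sum_j\lambda_j^2 .
$$
\end{lmm}

For $\nu\in\mathcal M$ we denote by $Z(\nu)$ a variable distributed as $\sum_j\lambda_j(\nu)(\xi_j^2-1)$.

\begin{dfn}[Homogeneous Measures]
Let $H\in(1/2,1]$. A measure $\nu$ is \emph{$H$-homogeneous} if $\nu(sB)=s^{1-H}\nu(B)$ for all $s>0$ and all Borel sets $B$. For $H<1$ this means that $\nu$ has no atoms and
$$
\nu((0,x])=p\,x^{1-H},\qquad\nu([-x,0))=q\,x^{1-H},\qquad x>0,
$$
with $p,q\ge0$. For $H=1$ it means that $\nu=(p+q)\delta_0$.
\end{dfn}

If $H<1$ and $p=q$, then $Z(\nu)$ is a multiple of the Rosenblatt variable of index $H$. If $H=1$, it is a multiple of $\xi_1^2-1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Alternative Estimator}\label{sect:ae}

\subsection{Limit Laws and Domains of Attraction}

\begin{thm}[Limit Laws]\label{thm:laws}
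Suppose that the AE has a non-normal limit law $F$. Then there is $H\in(1/2,1]$ such that $w$ is regularly varying with index $2H-2$ and
\begin{equation}\label{eq:laws}
F\stackrel{\d}{=}\sigma\xi_0+Z(\nu_0)+\sum_{j\ge1}\big(Z(\nu_j)+Z'(\nu_j)\big).
\end{equation}
Here $\sigma\ge0$, the $\nu_j$ are $H$-homogeneous and possibly zero, $\nu_0$ is symmetric, $Z'(\nu_j)$ is a copy of $Z(\nu_j)$, and all the summands are independent.

Conversely, let $\theta>0$ and $H\in(1/2,1]$. Every law \eqref{eq:laws} with unit variance is the limit law of the AE for some ergodic noise for which $w$ is regularly varying with index $2H-2$.
\end{thm}

To describe the domains of attraction, we magnify the spectral measure around a frequency $\omega\in\R$:
$$
m_{T,\omega}(B)=\frac{m(\omega+B/T)}{\sqrt{w(T)}} .
$$
The covariance operator of $(U_{Tt})_{t\in[0,1]}$ is $\sqrt{w(T)}\,\Gamma(m_{T,0})$. Hence $F_T\stackrel{\d}{=}Z(m_{T,0})$, and $\|\Gamma(m_{T,\omega})\|_\HS^2=1/2$ for all $T$ and $\omega$.

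\begin{thm}[Domains of Attraction]\label{thm:domain}
The AE has a limit law if and only if the following two conditions hold.
\begin{enumerate}
\item[(a)] For every $\omega\in\R$, the measure $m_{T,\omega}$ has a limit $\nu_\omega$ as $T\to\infty$.
\item[(b)] For every $\varepsilon>0$ there are a finite set $\Sigma\subset\R$ and $K>0$ such that, for all large $T$,
$$
m([x,x+1/T])\le\varepsilon\sqrt{w(T)}\qquad\text{whenever }\dist(x,\Sigma)>K/T .
$$
\end{enumerate}
In this case at most countably many $\nu_\omega$ are non-zero, and the limit law is that of $\sigma\xi_0+\sum_\omega Z(\nu_\omega)$, with independent summands and unit variance. If some $\nu_\omega$ is non-zero, then all of them are $H$-homogeneous with the same $H\in(1/2,1]$, and $w$ is regularly varying with index $2H-2$.
\end{thm}

The necessity of (a) and (b) rests on the following theorem, proved in Section \ref{sect:rigidity}.

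\begin{thm}[Rigidity]\label{thm:rigidity}
Let $0\ne\nu\in\mathcal M$. Suppose that, for some function $\rho$,
\begin{equation}\label{eq:proportional}
\lambda_j(s,\nu)=\rho(s)\lambda_j(\nu)\qquad\text{for all }j\ge1\text{ and }s>0 .
\end{equation}
Then $\rho(s)=s^H$ for some $H\in(1/2,1]$, and $\nu$ is a translate of an $H$-homogeneous measure.
\end{thm}

We also need two lemmas.

\begin{lmm}[Homogeneous Spectra]\label{lmm:spectra}
The positive eigenvalues $\lambda_j(\nu)$ of a non-zero homogeneous measure are simple. They determine $H$, and they determine $\nu$ up to reflection.
\end{lmm}

\begin{lmm}[Realization]\label{lmm:realization}
Let \eqref{eq:laws} have unit variance. There is a symmetric atomless finite measure $m$ with finite second moment that satisfies (a) and (b), has $w$ regularly varying with index $2H-2$, and whose limits in (a) are $\nu_0$ at $\omega=0$, $\nu_j$ and its reflection at $\omega=\pm j$, and zero elsewhere.
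\end{lmm}

\begin{proof}[Proof of Theorem \ref{thm:domain}]
By Lemmas \ref{lmm:linear} and \ref{lmm:chaos}, the AE has a limit law if and only if every $\lambda_j(m_{T,0})$ converges. From here on we use only that $m$ is a finite non-zero measure. By Lemma \ref{lmm:basic}(i), $\|m_{T,\omega}\|_2\le C$, so all the $m_{T,\omega}$ lie in a compact metrizable set $\mathcal K\subset\mathcal M$.

\emph{Sufficiency.} Bounded neighborhoods of distinct points $T\omega$ are eventually disjoint. Hence $\sum_\omega\|\nu_\omega\|_2^2<\infty$. Take $\varepsilon$, $\Sigma$ and $K$ as in (b). Let $0\le\chi\le1$ be continuous, compactly supported and equal to $1$ on $[-K-1,K+1]$. For large $T$,
$$
\Gamma(m_{T,0})=\sum_{\omega\in\Sigma}\e^{iT\omega t}\,\Gamma(\chi m_{T,\omega})\,\e^{-iT\omega t}+\Gamma(m'_T),
$$
where $0\le m'_T\le m_{T,0}$ and $\|m'_T\|_\infty\le\varepsilon$.

Let $f$ be a bounded function on $[0,1]$, acting by multiplication, and let $n\ge3$. All the Hilbert--Schmidt norms are bounded, so dropping $\Gamma(m'_T)$ changes $\tr(f\Gamma(m_{T,0}))^n$ by $O(\varepsilon)$. Next, $\Gamma(\chi m_{T,\omega})\to\Gamma(\chi\nu_\omega)$ in Hilbert--Schmidt norm. Products involving two different frequencies tend to zero by the Riemann--Lebesgue lemma. Condition (b) persists when $\Sigma$ and $K$ are enlarged, so we obtain
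\begin{equation}\label{eq:traces}
\tr\big(f\Gamma(m_{T,0})\big)^n\to\sum_\omega\tr\big(f\Gamma(\nu_\omega)\big)^n,\qquad n\ge3 .
\end{equation}
With $f=1$, Lemma \ref{lmm:chaos} gives the convergence and the form of the limit.

\emph{Necessity.} Let $\Lambda$ consist of $0$ and the limits of the $\lambda_j(m_{T,0})$. It is compact and countable, and its non-zero points are isolated. A \emph{profile} is a non-zero limit of a sequence $m_{T_n,\omega_n}$ with $T_n\to\infty$. The profiles together with $0$ form a closed subset of $\mathcal K$.

\emph{Step 1: every profile is a translate of a homogeneous measure.} Put $\rho_T(s)=s\sqrt{w(sT)/w(T)}$. Then
\begin{equation}\label{eq:scaling}
m_{sT,\omega}=\frac{s}{\rho_T(s)}\,m_{T,\omega}(\cdot/s),\qquad
\lambda_j(s,m_{T,\omega})=\rho_T(s)\,\lambda_j(m_{sT,0}).
\end{equation}
The functions $\rho_T(s)^2=2\|\Gamma_s(m_{T,0})\|_\HS^2$ are convex in $s$. For each $s$ they are bounded above and below, uniformly in $T$.

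Let $m_{T_n,\omega_n}\to\nu\ne0$. Along a subsequence, $\rho_{T_n}$ converges locally uniformly to a positive continuous function $\rho$. By \eqref{eq:scaling}, the spectra of $\Gamma_s(m_{T_n,\omega_n})$ approach $\rho(s)\Lambda$. Every spectral point of a strong limit of self-adjoint operators is a limit of their spectral points. Hence $\lambda_j(s,\nu)/\rho(s)\in\Lambda$. This ratio is continuous in $s$, and therefore constant.

By Theorem \ref{thm:rigidity}, $\nu=\nu^\circ(\cdot-x)$ with $\nu^\circ$ $H$-homogeneous. We call $x$ the \emph{center} of $\nu$. Since $\nu$ determines $H$, we have $\rho_{T_n}(s)\to s^H$ along the whole sequence. Now \eqref{eq:scaling} gives
\begin{equation}\label{eq:dilation}
m_{s_nT_n,\omega_n}\to\nu^\circ(\cdot-sx)\qquad\text{whenever }s_n\to s>0 .
\end{equation}

The parameters $p,q$ of the profiles are bounded. So a unit interval at distance $K$ from the center has mass at most $CK^{-1/2}$. Therefore, if profiles converge to a profile, their centers are bounded. Passing to limits of the parameters shows that the centers converge to the center of the limit. By Lemma \ref{lmm:basic}(iii), the eigenvalues converge too.

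\emph{Step 2: profiles sit at fixed frequencies.} Let $\lambda$ be the largest eigenvalue of some profile. Let $\mathcal L(K)$ be the set of profiles with largest eigenvalue $\lambda$ and center in $[-K,K]$. Its members have $p+q\ge\lambda/C$, so it is compact. Since $\lambda$ is isolated in $\Lambda$, the set $\mathcal L(0)$ has a closed neighborhood $\mathcal U$ in $\mathcal K$ that contains neither $0$ nor any profile outside $\mathcal L(1)$. We claim that, for all large $T$,
\begin{equation}\label{eq:doubling}
m_{T,\omega}\in\mathcal U\ \Longrightarrow\ m_{2T,\omega'}\in\mathcal U\ \text{ for some }\omega'\text{ with }|\omega'-\omega|\le1/T .
\end{equation}
Indeed, a sequence of counterexamples $m_{T_n,\omega_n}$ would have a subsequence converging to a member of $\mathcal L(1)$, with center $x$, say. By \eqref{eq:dilation}, $m_{2T_n,\omega_n+x/T_n}$ would converge to a member of $\mathcal L(0)$, which is a contradiction.

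Let $T$ be large and $m_{T,\omega}\in\mathcal U$. Iterating \eqref{eq:doubling}, we find $\omega^*$ with $|\omega^*-\omega|\le2/T$ such that all limit points of $m_{2^nT,\omega^*}$ lie in $\mathcal L(3)$. By \eqref{eq:dilation}, all limit points of $m_{t,\omega^*}$ as $t\to\infty$ lie in $\mathcal L(6)$. If one of them has center $x$, then for every $s>0$ another has center $sx$. So they all lie in $\mathcal L(0)$.

This limit set is connected, because $t\mapsto m_{t,\omega^*}$ is continuous. On it each eigenvalue is continuous with values in $\Lambda$, hence constant. By Lemma \ref{lmm:spectra}, the limit set is a single point. Thus $\omega^*$ belongs to the set $\Sigma_\lambda$ of frequencies $\omega$ for which $m_{T,\omega}$ converges to a member of $\mathcal L(0)$. This set is finite, since each of its points eventually contributes at least $\lambda^2/C$ to $\|m_{T,0}\|_2^2$.

\emph{Step 3: conclusion.} Suppose that $m_{T_n,\omega_n}$ tends to a profile with largest eigenvalue $\lambda$. After recentering, Step 2 shows that $T_n\dist(\omega_n,\Sigma_\lambda)$ is bounded. Taking $\omega_n=\omega$, we see that $m_{T,\omega}\to0$ unless $\omega$ belongs to some $\Sigma_\lambda$. This proves (a).

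If (b) failed, there would be $T_n\to\infty$ and $x_n$ with $m_{T_n,x_n}([0,1])>\varepsilon$ and $T_n\dist(x_n,\Sigma_\lambda)\to\infty$ for every $\lambda$. A subsequence would converge to a profile, which is impossible.

Finally, if $\nu_\omega\ne0$, it is $H$-homogeneous for some $H$, and Step 1 gives $\rho_T(s)\to s^H$. So $w$ is regularly varying with index $2H-2$, and $H$ does not depend on $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:laws}]
As $m$ is symmetric, $\nu_{-\omega}$ is the reflection of $\nu_\omega$. The first part now follows from Theorem \ref{thm:domain}. For the converse, take $m$ from Lemma \ref{lmm:realization}. The stationary Gaussian process $U$ with spectral measure $m$ is mean-square differentiable, so it has a continuous version. The noise $G_t=U_t-U_0+\theta\int_0^tU_s\,\d s$ has the required properties.
\end{proof}

A non-normal limit of one marginal thus controls the whole process.

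\begin{cor}[Functional Convergence]\label{cor:functional}
If the AE has a non-normal limit law, then the processes
$$
w(T)^{-1/2}\int_0^s\big(U_{Tt}^2-\psi(\theta)\big)\,\d t,\qquad s\in[0,1],
$$
converge in law in $C[0,1]$.
\end{cor}

\begin{proof}
An increment of length $s$ has variance $\rho_T(s)^2\to s^{2H}$, so the covariances converge. The higher joint cumulants converge by \eqref{eq:traces}, applied to step functions. Hypercontractivity shows that the limits are determined by their moments. Potter's bounds give $\rho_T(s)^2\le Cs^{H+1/2}$ for $s\le1\le T$, and tightness follows from Kolmogorov's criterion.
\end{proof}

\subsection{Rigidity}\label{sect:rigidity}

In this subsection $\nu$ satisfies \eqref{eq:proportional}. We write $\Gamma_s=\Gamma_s(\nu)$, let $k$ be the kernel, and let $\lambda_j$ run through the positive eigenvalues of $\Gamma_1$. When $1+z\Gamma_s$ is invertible, put $g_{s,z}=z(1+z\Gamma_s)^{-1}k\in L^2[0,s]$ and
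\begin{align*}
A(s,z)&=zk(s)-z\int_0^sk(s-t)g_{s,z}(t)\,\d t,\\
P(s,z;x)&=1-\int_0^sg_{s,z}(t)\e^{-ixt}\,\d t,\qquad x\in\R .
\end{align*}
The identities in the next lemma are classical; see \cite{De,Kr}. The star refers to the variable $z$, and $\det_2$ is the Carleman determinant.

\begin{lmm}[Krein's Equations]\label{lmm:krein}
Where $1+z\Gamma_s$ is invertible, we have, as distributions in $s$,
\begin{equation}\label{eq:krein}
\partial_sP=-\e^{-ixs}AP^*,\qquad
\partial_s^2\log{\det}_2(1+z\Gamma_s)=-AA^* .
\end{equation}
For $z\ge1$ and $s$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:P-bounds}
z^{-3}/C\le|P(s,z;0)|\le Cz .
\end{equation}
\end{lmm}

Put $\zeta_j=-1/\lambda_j$ and
$$
D(\zeta)=\prod_j(1+\zeta\lambda_j)\e^{-\zeta\lambda_j},\qquad
S(\zeta)=\sum_j\frac{\lambda_j^2}{1+\zeta\lambda_j}.
$$
Comparing Hilbert--Schmidt norms in \eqref{eq:proportional} gives $\rho(s)^2S(0)=2\int_0^s(s-t)|k(t)|^2\,\d t$. Hence $\rho(0+)=0$, the functions $\rho$ and $\rho'$ are positive on $(0,\infty)$, and $\rho'$ is locally absolutely continuous there. Also, $\rho$ is subadditive and $\rho(1)=1$. Define
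$$
c(s)=1+\frac{\rho(s)\rho''(s)}{\rho'(s)^2},\qquad
b_s(\zeta)=\frac{A(s,z)}{z\rho'(s)}\ \text{ with }\zeta=z\rho(s),\qquad
E_s=Db_s .
$$
In particular, $k(s)=\rho'(s)b_s(0)$.

\begin{lmm}[Factorization]\label{lmm:factor}
After a change on a null set of $s$, the function $c$ is continuous and positive, $E_s(\zeta)$ is entire in $\zeta$ and jointly continuous, and
\begin{equation}\label{eq:factor}
b_sb_s^*=c(s)S+\zeta S' .
\end{equation}
Locally uniformly in $s>0$, we have $|E_s(\zeta)|\le C\e^{C|\zeta|^2}$ and
\begin{equation}\label{eq:b-bound}
|b_s(\zeta)|\le C(1+|\zeta|)\Big(1+\sup_j|1+\zeta\lambda_j|^{-1}\Big).
\end{equation}
\end{lmm}

\begin{lmm}[Residues]\label{lmm:residues}
\leavevmode
\begin{enumerate}
\item[(i)] Each $\lambda_j$ is simple, and $s\mapsto E_s(\zeta_j)$ is a $C^1$ function without zeros.
\item[(ii)] If $\rho$ is smooth and $b_s(\zeta)$ is of class $C^n$ away from the poles, then $s\mapsto E_s(\zeta_j)$ is of class $C^{n+1}$.
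\item[(iii)] Suppose that $\rho$ and $b_s(\zeta)$ are smooth, and let $z=\zeta_1/\rho(s_0)$. Then $(s-s_0)A(s,z)$ is smooth and non-zero near $s_0$, and the second derivative of its argument vanishes at $s_0$.
\end{enumerate}
\end{lmm}

The hard part is to prove that $c$ is constant. We shall show that otherwise $A(\cdot,z)$ is large and has a nearly constant argument on a short interval. This makes $P$ vary exponentially, against \eqref{eq:P-bounds}. Put $\phi=-\zeta S'/S$, so that \eqref{eq:factor} reads
$$
b_sb_s^*=S\,(c(s)-\phi).
$$

\begin{lmm}[Omitted Values]\label{lmm:phi}
Suppose that $c$ is not constant. There are $\vartheta>0$ and a closed disc $V$ with real center, whose real diameter lies in the range of $c$, with the following properties.
\begin{enumerate}
\item[(i)] As $\zeta\to+\infty$, we have $S(\zeta)\to0$ and $\zeta S(\zeta)\to\infty$.
\item[(ii)] We have $|\phi(\zeta)|\le|\zeta|/|\Im\zeta|$. On the real axis, near $0$, and in the sector $|\arg\zeta|\le\vartheta$, the function $\phi$ stays at a positive distance from $V$.
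\item[(iii)] For $R\ge1$ and $a\in V$, the disc $|\zeta|\le R$ contains at most $CR^2$ zeros of $\phi-a$ and at most $CR^2$ zeros of $\phi'$.
\end{enumerate}
If $c(s)\in V$, the zeros of $E_sE_s^*$ are exactly those of $\phi-c(s)$.
\end{lmm}

Let $I$ be the middle half of the real diameter of $V$.

\begin{lmm}[H\"older Estimate]\label{lmm:holder}
Suppose that $c$ is not constant. For almost every $c_0\in I$ and every $s_0$ with $c(s_0)=c_0$, we have $c(s)-c_0=O(|s-s_0|^{1/2})$ as $s\to s_0$.
\end{lmm}

\begin{lmm}[Stability of the Argument]\label{lmm:phase}
Suppose that $c$ is not constant. For almost every $c_0\in I$ and every $s_0$ with $c(s_0)=c_0$, the following holds. If $M=2^n$ and $z=M/\rho(s_0)$, then the oscillation of $\arg A(\cdot,z)$ on $[s_0,s_0+M^{-1/4}]$ tends to zero as $n\to\infty$.
\end{lmm}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
\emph{Step 1: $c$ is constant.} Suppose not, and take $s_0$, $M$ and $z$ as in Lemma \ref{lmm:phase}. By Lemma \ref{lmm:phi}, on $[s_0,s_0+M^{-1/4}]$ we have
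$$
|A(s,z)|\asymp z\,S(z\rho(s))^{1/2}\ge z^{1/2}/C .
$$
Let $\gamma=\arg A(s_0,z)$, $P=P(s,z;0)$ and $h=-\Re(\e^{-i\gamma}P^2)$. By \eqref{eq:krein} and \eqref{eq:P-bounds}, on the same interval and for large $n$,
$$
h'=2\Re(\e^{-i\gamma}A)\,|P|^2\ge C^{-1}z^{1/2}\max(|h|,z^{-6}),\qquad|h|\le Cz^2 .
$$
Dividing by the maximum and integrating gives $z^{1/2}M^{-1/4}\le C\log z$. This is false for large $n$.

\emph{Step 2: the form of $\rho$ and $b_s$.} Now $\rho\rho''=(c-1)\rho'^2$, so $\rho'$ is a multiple of $\rho^{c-1}$. The condition $\rho(0+)=0$ forces $c<2$ and $\rho(s)=s^H$ with $H=1/(2-c)$. Here $H>1/2$ because $c>0$, and $H\le1$ by subadditivity.

By \eqref{eq:factor}, the zeros of all the $E_s$ lie in one discrete set. By the argument principle, their multiplicities do not depend on $s$. Also $|E_s|=|E_1|$ on $\R$. So Hadamard's theorem gives $b_s=\e^{iQ}b_1$, where $Q$ is a real polynomial of degree at most $2$ that depends on $s$.

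The function $Y=cS+\zeta S'$ is bounded in the sector $|\arg\zeta|\le3\pi/4$. By \eqref{eq:b-bound}, both $\e^{iQ}Y=b_sb_1^*$ and $\e^{-iQ}Y=b_s^*b_1$ grow at most polynomially there. If $Q$ were not constant, $Y$ would decay exponentially along the ray $\arg\zeta=\pi/4$. This is impossible for a non-zero bounded analytic function in a sector of opening larger than $\pi$. Hence
$$
b_s=\e^{i\beta(s)}b_1
$$
with $\beta$ real and continuous. By Lemma \ref{lmm:residues}(ii) and induction, $\beta$ is smooth.

\emph{Step 3: the form of $\beta$.} Fix $s_0>0$ and let $z=\zeta_1s_0^{-H}$. Up to an additive constant,
$$
\arg\big[(s-s_0)A(s,z)\big]=\beta(s)+\alpha(s/s_0),\qquad
\alpha(y)=\arg\big[(y-1)b_1(\zeta_1y^H)\big].
$$
Lemma \ref{lmm:residues}(iii) gives $\beta''(s_0)=-\alpha''(1)/s_0^2$ for every $s_0$. Consequently, there are $\kappa\ne0$ and real $x_0,\tau$ such that
$$
k(s)=\kappa\,\e^{ix_0s}s^{H-1+i\tau},\qquad k(-s)=\overline{k(s)},\qquad s>0 .
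$$
Translate $\nu$ so that $x_0=0$. By Fourier inversion, $\nu$ has on $(0,\infty)$ the density $\Re(\kappa'x^{-H-i\tau})$ with $\kappa'\ne0$. This changes sign unless $\tau=0$. So $k$ is homogeneous of degree $H-1$, and $\nu$ is $H$-homogeneous.
\end{proof}

\subsection{Discrete Observations}

Fix a mesh $\Delta>0$ and let $\tilde\theta_N=\psi^{-1}\big(N^{-1}\sum_{n=1}^NX_{n\Delta}^2\big)$. Let $w^\Delta(N)$ be the variance of $N^{-1}\sum_{n=1}^NU_{n\Delta}^2$. Let $m^\Delta$ be the spectral measure of the sequence $(U_{n\Delta})$, viewed as a $2\pi$-periodic measure on $\R$.

\begin{thm}[Discrete Observations]\label{thm:discrete}
Theorem \ref{thm:domain} holds for $\tilde\theta_N$, with $(T,m,w)$ replaced by $(N,m^\Delta,w^\Delta)$ and frequencies taken modulo $2\pi$. In particular, a non-normal limit forces $w^\Delta$ to be regularly varying with index $2H-2$, $H\in(1/2,1]$. The limit has the form \eqref{eq:laws} with one further independent summand $Z(\nu_\pi)$, where $\nu_\pi$ is symmetric and $H$-homogeneous.
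\end{thm}

\begin{proof}
Lemma \ref{lmm:linear} holds with the same proof. Choose $x^*$ with $m^\Delta([x^*-\varepsilon,x^*+\varepsilon])=O(\varepsilon)$; almost every point qualifies. Let $\bar m$ be the restriction of $m^\Delta$ to $(x^*,x^*+2\pi)$. The covariance matrix of $(U_{n\Delta})_{n\le N}$ and the operator $\Gamma_T(\bar m)$ have the same non-zero eigenvalues as the operators on $L^2(\bar m)$ with the respective kernels
$$
\frac{\sin(N(x-y)/2)}{\sin((x-y)/2)}\qquad\text{and}\qquad\frac{\sin(T(x-y)/2)}{(x-y)/2}.
$$
For $|T-N|\le1$ these kernels differ by at most $C\min\{N,(2\pi-|x-y|)^{-1}\}$. The set where $2\pi-|x-y|\le\varepsilon$ has $\bar m\times\bar m$-measure $O(\varepsilon^2)$. So the difference has squared Hilbert--Schmidt norm $O(\log N)$, while that of each operator is at least $N/C$.

The two normalizations are therefore equivalent, and the normalized eigenvalues have the same limits. Intervals of length $O(1/N)$ around $x^*$ have mass $o(w^\Delta(N)^{1/2})$, so the cut does not affect (a) or (b). The proof of Theorem \ref{thm:domain} applies to $\bar m$ and gives the claim. On the circle, both $0$ and $\pi$ are fixed by reflection.
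\end{proof}

\begin{rem}[Stationary Gaussian Processes]
The Langevin equation and Assumption \ref{ass:ergodic} enter Theorems \ref{thm:domain} and \ref{thm:discrete} only through Lemma \ref{lmm:linear}. These theorems thus characterize the convergence of the standardized empirical variance of every non-zero centered stationary Gaussian sequence or mean-square continuous process.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}\label{sect:examples}

\subsection{Fractional Noise}

Let $G$ be the fractional Brownian motion with Hurst index $h>3/4$, and put $H=2h-1$. The density of $T^{1-H}m(\cdot/T)$ is a fixed multiple of $|x|^{-H}/(\theta^2+x^2/T^2)$, which increases to a multiple of $|x|^{-H}$. So $\nu_0$ is the only non-zero limit in (a), and $\sigma=0$. We recover the Rosenblatt limit of \cite{HNZ}.

\subsection{A Noise without a Limit Law}

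Let $m$ have the density $|x|^{-H}(2+\sin\log|x|)$ on $[-1,1]$, where $H\in(1/2,1)$. Then $w(T)\asymp T^{2H-2}$, and the limit points of $m_{T,0}$ are non-zero and not homogeneous. The AE is consistent, but no centering and norming give it a non-degenerate limit.

\subsection{Possible and Impossible Limits}

For $H=1$, each pair $Z(\nu_j)+Z'(\nu_j)$ is a centered exponential variable, and its scale is arbitrary. The centered Gumbel law is a sum of independent centered exponential variables with scales $1/j$. So, after standardization, it is a limit law of the AE.

On the other hand, Lemma \ref{lmm:spectra} shows that the weights of odd multiplicity in \eqref{eq:laws} are exactly the positive $\lambda_j(\nu_0)$. Hence there are none of them, there is one, or they are the weights of a multiple of a Rosenblatt variable. With continuous observations, this excludes $a(\xi_1^2-1)+b(\xi_2^2-1)$ for $a>b>0$.

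It also excludes every positive combination of two independent Rosenblatt variables with indices $H_1<H_2$. Indeed, the weights of odd multiplicity form the symmetric difference of the two sets of weights. By \eqref{eq:weyl} below, this set has the same asymptotics as the first set. If it were the set of weights of a multiple of a Rosenblatt variable, it would equal the first set, and the second set would be empty.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sect:conclusions}

For an ergodic Gaussian noise exactly one of three things happens: the AE is asymptotically normal, it has a non-normal limit \eqref{eq:laws} at a regularly varying rate, or it has no non-degenerate limit under any normalization. Theorem \ref{thm:domain} decides between them from the spectral measure. Regular variation, which is a hypothesis in the classical non-central limit theorems, is here a consequence of the convergence of a single marginal. We have not studied rates of convergence or non-Gaussian noises.

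%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of Lemmas}\label{apx}

\begin{proof}[Proof of Lemma \ref{lmm:linear}]
The variables $\int_0^T(X_t^2-U_t^2)\,\d t$ are bounded in $L^1$. Since $r$ is continuous with $r(0)>0$, we have $Tw(T)\ge1/C$ for $T\ge1$. By Wiener's lemma, $w(T)\to0$. The first claim now follows from the differentiability of $\psi^{-1}$.

The $F_T$ are bounded in $L^4$, so their limit points in law have mean zero and variance one. If $a_T(a_T'-\tilde\theta_T)$ has a non-degenerate limit, the convergence of types theorem shows that every limit point of $F_T$ is the standardization of that limit. It also gives the claim on $a_T$. The converse is immediate from the first claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:basic}]
(i) The upper bound for the norm follows from Plancherel's theorem and
\begin{equation}\label{eq:sobolev}
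\sup_{[n,n+1]}|\hat f|^2\le\int_n^{n+1}\big(2|\hat f|^2+|\hat f'|^2\big)\,\d x .
\end{equation}
For the lower bound, test on $\e^{ixt}\mathbf 1_{[0,s\wedge1]}(t)$. For finite $\nu$,
$$
\|\Gamma_s(\nu)\|_\HS^2=2\int_0^s(s-t)|k(t)|^2\,\d t
=\iint\frac{|\e^{is(x-y)}-1|^2}{(x-y)^2}\,\nu(\d x)\nu(\d y)\asymp\|\nu\|_2^2 .
$$
For general $\nu$, this shows that the kernels of the truncations of $\nu$ converge in $L^2_{\mathrm{loc}}$, and the estimate passes to the limit.

(ii) Translation, reflection and dilation of $\nu$ correspond to modulation, complex conjugation and dilation of functions. Viewed on a fixed larger interval, $\Gamma_s(\nu)$ is continuous in $s$ in Hilbert--Schmidt norm. For subadditivity, split $f\in L^2[0,s+t]$ at $s$, and use the triangle inequality in $L^2(\nu)$ and the Cauchy--Schwarz inequality.

(iii) Let $0\le\chi\le1$ be a continuous compactly supported function equal to $1$ on $[-K,K]$. The kernels of $\Gamma_s(\chi\nu_n)$ converge uniformly. Moreover,
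$$
\|\Gamma_s((1-\chi)\nu_n)f\|^2\le C\int_{|x|>K}|\hat f|^2\,\d\nu_n ,
$$
which by \eqref{eq:sobolev} is small for large $K$, uniformly in $n$. This gives strong convergence. For norm convergence, bound the tails by (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:chaos}]
We have $\lambda_{T,j}\le j^{-1/2}$. So every sequence $T\to\infty$ has a subsequence along which all the $\lambda_{T,j}$ converge. Along it, the cumulants $2^{n-1}(n-1)!\sum_j\lambda_{T,j}^n$, $n\ge3$, converge by dominated convergence to those of the stated law, which is determined by its moments. The power sums with $n\ge3$ determine the $\lambda_j$ successively, through their behavior as $n\to\infty$. The equivalences follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:spectra}]
A homogeneous measure satisfies \eqref{eq:proportional}, so simplicity follows from Lemma \ref{lmm:residues}(i). If $H=1$, the operator has rank one. For $H<1$ we use \cite[Theorem 3.2]{VT}: the eigenvalues of the kernel $|t-u|^{H-1}$ on $[0,1]$ satisfy
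\begin{equation}\label{eq:weyl}
\lambda_j\sim C_H\,j^{-H},\qquad C_H>0 .
\end{equation}
This applies to $\nu+\check\nu$, where $\check\nu$ is the reflection of $\nu$. Weyl's inequalities give $\frac12\lambda_{2j-1}(\nu+\check\nu)\le\lambda_j(\nu)\le\lambda_j(\nu+\check\nu)$. Hence $\lambda_j(\nu)\asymp j^{-H}$, and $H$ is determined.

For $t>0$ the kernel is $\kappa t^{H-1}$ with $\kappa\in\C$. The traces of $\Gamma(\nu)^2$ and $\Gamma(\nu)^3$ equal $|\kappa|^2$ and $|\kappa|^2\Re\kappa$, up to positive factors depending only on $H$. They determine $\kappa$ up to conjugation, which corresponds to reflection.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:realization}]
Let $u(T)=T^{H-1}$ if $H<1$, and $u(T)=1/\log T$ if $H=1$. For a finite measure $n$, write $w_n(T)=2\|\Gamma(n(\cdot/T))\|_\HS^2$.

Let $p_j,q_j$ be the parameters of $\nu_j$, with $p_0=q_0$. Then $\sum_j(p_j+q_j)^2<\infty$ by Lemma \ref{lmm:basic}(i). Let $n_j$ be the atomless measure on $[-\delta_j,\delta_j]$ with
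$$
n_j((0,x])=p_ju(1/x),\qquad n_j([-x,0))=q_ju(1/x).
$$
Choose $\delta_j\le1/10$ so small that $\sum_jj^2n_j(\R)<\infty$. The measures $n_j(\cdot/T)/u(T)$ converge to $\nu_j$. They give a unit interval at distance $K$ from the origin mass at most $C(p_j+q_j)(1+K)^{-\min(H,3/4)}$. So $w_{n_j}(T)/u(T)^2$ tends to the variance of $Z(\nu_j)$, and it is bounded by $C(p_j+q_j)^2$.

For the normal component, let $n_j'$, $j\ge1$, be uniform on $[0,1/(10T_j)]$ with mass $aj^{-4}$, where $u(T_j)=j^{-7/2}$. Then
$$
\sum_jw_{n_j'}(T)=a^2\sum_jj^{-8}\Phi(T/T_j),
$$
where $\Phi$ is continuous and positive on $[0,\infty)$ and $\Phi(t)\le C\min(1,1/t)$. Put $J=u(T)^{-2/7}$ and $y=j/J$. Then $T/T_j=y^{-7/(2-2H)}$ if $H<1$, and $T/T_j=T^{1-y^{7/2}}$ if $H=1$. In the first case the sum is $J^{-7}$ times a Riemann sum of a convergent integral, because $7/(2-2H)>7$. In the second case the terms with $y<1-\varepsilon$ are negligible, and $\Phi(T/T_j)\to\Phi(0)$ for $y>1$. In both cases the sum is asymptotic to a positive multiple of $a^2J^{-7}=a^2u(T)^2$. Choose $a\ge0$ so that this equals $\sigma^2u(T)^2/2$. The $n_j'$-mass of an interval of length $1/T$ is at most
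$$
Cj^{-4}\min(1,T_j/T)\le CJ^{-4}=o(u(T)).
$$

Let $m$ be the sum of $n_0$, the translates of $n_j$ by $j$ and of $n_j'$ by $j-1/2$ for $j\ge1$, and the reflections of these translates. The supports are uniformly separated, so the cross terms in $w$ are $O(T^{-2})$. Thus $w(T)\sim u(T)^2$, and the bounds above give (a) and (b) with the stated limits.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:krein}]
First let $k$ be continuous. Then $g=g_{s,z}$ solves
$$
g(t)+z\int_0^sk(t-u)g(u)\,\d u=zk(t),
$$
and $A=g(s)$. The function $g^*(s-t)$ solves the same equation with right-hand side $zk(t-s)$. Differentiating in $s$ therefore gives $\partial_sg(t)=-A\,g^*(s-t)$, which implies the equation for $P$. The derivative of $\log\det(1+z\Gamma_s)$ is the value of the resolvent kernel at $(s,s)$, namely $g^*(0)$. Its derivative is $-A^*A$. Passing to $\det_2$ changes the logarithm by a linear function of $s$.

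In general, approximate $\nu$ by its truncations. Then $k$ and $A(\cdot,z)$ converge in $L^2_{\mathrm{loc}}$, while $P$ and $\det_2$ converge locally uniformly. So \eqref{eq:krein} persists.

Let $z\ge1$ and $x=0$, and put $Y=\partial_xP+isP/2$. Since $\|g_{s,z}\|\le Cz$, we have $|P|+|Y|\le Cz$, and $|P|\ge1/2$ for $s\le z^{-2}/C$. By \eqref{eq:krein}, $\partial_sY=iP/2-A\bar Y$, whence $\partial_s\Im(\bar PY)=|P|^2/2$. As $Y=0$ at $s=0$, we get $|P||Y|\ge z^{-2}/C$ on the given compact set. This proves \eqref{eq:P-bounds}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:factor}]
By \eqref{eq:proportional}, $\det_2(1+z\Gamma_s)=D(z\rho(s))$. Since $D'/D=-\zeta S$, the second identity in \eqref{eq:krein} gives \eqref{eq:factor} for almost every $s$. This holds first for rational $z>0$, and then for all $\zeta$ by analyticity. At $\zeta=0$ it says that $|b_s(0)|^2=c(s)S(0)$. For $\zeta>0$ we have $S'<0$, and so
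\begin{equation}\label{eq:relative}
|b_s(\zeta)|^2\le|b_s(0)|^2\,S(\zeta)/S(0).
\end{equation}
On the other hand,
$$
b_s(0)-b_s(\zeta)=\frac1{\rho'(s)}\int_0^sk(s-t)\,g_{s,\zeta/\rho(s)}(t)\,\d t
$$
is jointly continuous for $s>0$ and $\zeta\notin\{\zeta_j\}$, with at most simple poles at the $\zeta_j$. Since $S(\zeta)\to0$ as $\zeta\to+\infty$, inequality \eqref{eq:relative} shows first that $b_s(0)$ is locally essentially bounded. It then shows that $b_s(0)$ is, outside a null set, a locally uniform limit of continuous functions.

Hence $b_s(0)$ and $c$ have continuous versions, and \eqref{eq:factor} holds for all $s$. Taking $\zeta>0$ in it shows that $c>0$. The spectral theorem gives \eqref{eq:b-bound}. The bound on $E_s$ follows from $|(1+u)\e^{-u}|\le\e^{|u|^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:residues}]
Let $B(s)$ be the residue of $b_s$ at $\zeta_j$. Comparing double poles in \eqref{eq:factor} shows that $|B(s)|^2$ is the multiplicity of $\lambda_j$. In particular, $g_{s,z}$ has a pole at $z=\zeta_j/\rho(s)$. Given $s_0$, we can therefore choose $x$ so that
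$$
\tilde P(s,\zeta)=P(s,\zeta/\rho(s);x)=\frac{f(s,\zeta)}{\zeta-\zeta_j},\qquad f(s_0,\zeta_j)\ne0,
$$
with $f$ analytic in $\zeta$ near $\zeta_j$. Equation \eqref{eq:krein} becomes
\begin{equation}\label{eq:pde}
\partial_s\tilde P=-\frac{\rho'}{\rho}\,\zeta\,\big(\partial_\zeta\tilde P+\e^{-ixs}b_s\tilde P^*\big).
\end{equation}
The right-hand side is continuous on a small circle around $\zeta_j$. By Cauchy's formula, $f$ is of class $C^1$, and the left-hand side has at most a simple pole. So the double poles on the right cancel:
$$
B(s)=\e^{ixs}f(s,\zeta_j)\big/\,\overline{f(s,\zeta_j)} .
$$
Thus $|B|=1$ and $B$ is of class $C^1$. As $E_s(\zeta_j)=D'(\zeta_j)B(s)$, this proves (i). Repeated differentiation of \eqref{eq:pde} proves (ii), since derivatives in $\zeta$ are controlled by Cauchy's formula.

For (iii), put $t=s-s_0$. Now $f$ is smooth, so $P(s,z;x)=\e^{u(t)}/t$ with a smooth function $u(t)=u_0+u_1t+u_2t^2+O(t^3)$. By \eqref{eq:krein},
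$$
tA(s,z)=\e^{ixs}\,\e^{2i\Im u(t)}\,\big(1-tu'(t)\big).
$$
The coefficient of $t^2$ in the argument of this function is $-\Re u_1\Im u_1$. Its modulus is $1-t\Re u_1+O(t^2)$. But $D(z\rho(s))$ has a simple zero at $s_0$, so \eqref{eq:krein} gives $|A|^2=t^{-2}+O(1)$. Hence $\Re u_1=0$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:phi}]
If $c\ge1$ everywhere, then $\rho$ is convex and subadditive with $\rho(0+)=0$. It is then linear, and $c\equiv1$. So the range of $c$ contains an interval $[c_-,c_+]\subset(0,1)$ with $c_-<c_+$. Let $V$ be any closed disc with real center whose real diameter lies in $(c_-,c_+)$.

On $\R$ both $S(c_--\phi)$ and $S(c_+-\phi)$ are non-negative. Also $\phi=\infty$ at the zeros and poles of $S$, which are real, simple and non-zero. Hence $\phi$ omits $(c_-,c_+)$ on $\R$, and $0\le\phi\le c_-$ on $[0,\infty)$. Integration gives $S(\zeta)\ge S(1)\zeta^{-c_-}$ for $\zeta\ge1$, which proves (i).

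Let $\tilde S=\sum_j\lambda_j^3|1+\zeta\lambda_j|^{-2}$. Then $|S'|\le\tilde S$, $|\Im S|=|\Im\zeta|\tilde S$ and $\Re S\ge\tilde S\Re\zeta$. This gives the bound in (ii), and also $|\phi|\le|\zeta|/\Re\zeta$ in the right half-plane. By Cauchy's estimate, $\zeta\phi'$ is bounded for $|\arg\zeta|\le\pi/4$. Together with $\phi(0)=0$, this proves the rest of (ii) for small $\vartheta$.

The functions $D^2S$ and $D^2\zeta S'$ are entire and bounded by $C\e^{C|\zeta|^2}$. Jensen's formula, applied to $D^2(aS+\zeta S')$ and to the Wronskian of the two functions, gives (iii). Finally, $E_sE_s^*=D^2(c(s)S+\zeta S')$ vanishes neither at the zeros nor at the poles of $S$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:holder}]
\emph{Step 1: inverse branches of $\phi$.} For $R=2^n$ let
$$
\Omega_R=\{|\zeta|\le4R:\ |\phi(\zeta)-c_0|<R^{-4}\}.
$$
By Lemma \ref{lmm:phi}(iii), the set of $c_0\in I$ for which $\Omega_R$ contains a critical point has measure $O(R^{-2})$. By Fubini's theorem, the set for which the area of $\Omega_R$ exceeds $1/R$ has measure $O(1/R)$. So for almost every $c_0$ neither happens for large $R$, and $c_0$ is not a critical value. Fix such a $c_0$.

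By Lemma \ref{lmm:phi}(iii), $\int_{\Omega_R}|\phi'|^2\le CR^{-6}$, and hence $\int_{\Omega_R}|\phi'|\le CR^{-7/2}$. The coarea formula gives $a\in(R^{-4}/2,R^{-4})$ such that the level set $|\phi-c_0|=a$ has length $O(R^{1/2})$ in the disc $|\zeta|\le4R$. This and the area bound show that every point of the disc $|\zeta|\le2R$ is the center of a circle of radius $O(R^{1/2})$ on which $|\phi-c_0|>a$. So each component of $\{|\phi-c_0|<a\}$ that meets the disc $|\zeta|\le2R$ has diameter $O(R^{1/2})$. It contains no critical point, so $\phi$ maps it conformally onto the disc of radius $a$ around $c_0$.

Consequently, there is $\varepsilon>0$ with the following property. For every zero $\eta$ of $\phi-c_0$, the inverse branch $W_\eta$ of $\phi$ with $W_\eta(c_0)=\eta$ is analytic in the disc of radius $\varepsilon|\eta|^{-4}$ around $c_0$. In that disc it is non-real and satisfies $|W_\eta-\eta|\le|\eta|/2$.

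\emph{Step 2: expansion of $E_s$.} Put $d=c(s)-c_0$, and let $\delta$ be the maximum of $|c-c_0|$ between $s_0$ and $s$. We may assume that $\delta>0$ for some $s$ arbitrarily close to $s_0$, and we consider only such $s$. Let $\mathcal Z$ be the zero set of $E_{s_0}$. Put
$$
L(u)=\log(1-u)+\sum_{n=1}^{14}\frac{u^n}{n},\qquad
\ell_n(\zeta)=\sum_{\eta\in\mathcal Z}\partial_a^nL\big(\zeta/W_\eta(a)\big)\Big|_{a=c_0},\quad n=1,2 .
$$
For bounded $\zeta$ and large $\eta$, Cauchy's estimate gives
$$
\big|\partial_a^nL(\zeta/W_\eta(a))\big|\le C|\eta|^{4n-15},\qquad|a-c_0|\le\tfrac12\varepsilon|\eta|^{-4}.
$$
This is summable over $\mathcal Z$ for $n\le3$. In particular, $\ell_1$ and $\ell_2$ are meromorphic in $\C$.

Choose a dyadic $R\asymp\delta^{-1/4}$ with $\delta R^4$ sufficiently small. By the argument principle, the number of zeros of $E_{s'}$ in each of the components in Step 1 is constant for $s'$ between $s_0$ and $s$. So the zeros of $E_s$ are the points $W_\eta(c(s))$ with $\eta\in\mathcal Z$ and $|\eta|\le R$, together with points of modulus at least $R/2$. The latter contribute $O(R^{-13})=O(\delta^3)$ to the logarithm of the Hadamard product of genus $14$. Taylor's formula now gives, for each real $\zeta$,
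\begin{equation}\label{eq:expansion}
\log\frac{E_s(\zeta)}{E_{s_0}(\zeta)}=Q_s(\zeta)+d\,\ell_1(\zeta)+\tfrac12d^2\ell_2(\zeta)+O(\delta^3).
\end{equation}
Here $Q_s$ is a polynomial of degree at most $14$. The logarithm is continuous in $(s,\zeta)$ and vanishes at $s=s_0$; recall that $E_s$ has no real zeros.

By Lemma \ref{lmm:phi}(i), there are infinitely many $\zeta_j$. At each of them the left-hand side of \eqref{eq:expansion} is $O(|s-s_0|)$, by Lemma \ref{lmm:residues}(i). Suppose that some divided difference of order $15$ of $\ell_1$ or $\ell_2$ at these points is non-zero. Applying it to \eqref{eq:expansion}, we get
$$
|\alpha_1d+\alpha_2d^2|\le C\big(|s-s_0|+\delta^3\big),\qquad(\alpha_1,\alpha_2)\ne(0,0).
$$
Use this at a point between $s_0$ and $s$ where $|d|=\delta$. We obtain $\delta^2\le C|s-s_0|$, which is the claim.

\emph{Step 3: the divided differences cannot all vanish.} Suppose that they do. After subtracting polynomials of degree at most $14$, we may assume that $\ell_1$ and $\ell_2$ vanish at every $\zeta_j$. Twice the real part of the left-hand side of \eqref{eq:expansion} is $\log(1+d/(c_0-\phi))$. Take divided differences at arbitrary real points, and let $s\to s_0$ through points where $|d|=\delta$. We find that
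$$
\ell_1+\ell_1^*=(c_0-\phi)^{-1},\qquad\ell_2+\ell_2^*=-(c_0-\phi)^{-2}
$$
up to polynomials. These polynomials vanish at every $\zeta_j$, so they are zero.

Write $b=b_{s_0}$, $\pi_1=b\ell_1$ and $\pi_2=b(\ell_2+\ell_1^2)$. At the points of $\mathcal Z$ the function $\ell_1$ has simple poles, and the double poles of $\ell_2$ and $\ell_1^2$ cancel. Hence $\pi_1$ and $\pi_2$ are entire. There are arbitrarily large circles $|\zeta|=R$ at distance at least $R^{-2}$ from $\mathcal Z$ and from the $\zeta_j$. On them $b$, $\ell_1$ and $\ell_2$ are polynomially bounded. So $\pi_1$ and $\pi_2$ are polynomials. Since $bb^*=S(c_0-\phi)$,
$$
\pi_1b^*+\pi_1^*b=S,\qquad\pi_2b^*+\pi_2^*b=-2\pi_1\pi_1^* .
$$
In particular, $\pi_1$ and $\pi_2$ are non-zero. Eliminating $b^*$ gives
$$
(\pi_1^*\pi_2-\pi_1\pi_2^*)\,b=\pi_2S+2\pi_1^2\pi_1^* .
$$
Let $\zeta\to+\infty$. Then $|b|\asymp S^{1/2}$. By Lemma \ref{lmm:phi}(i), one of the two terms on the right dominates the other. So the right-hand side is comparable to $\zeta^nS$ or to $\zeta^n$ for some integer $n$. In either case $S$ is comparable to an integer power of $\zeta$, which contradicts Lemma \ref{lmm:phi}(i).
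\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:phase}]
\emph{Step 1: the argument in terms of zeros.} Let $s$ be near $s_0$, and put
$$
\Pi(\zeta)=\prod_j\frac{\zeta-\zeta_j}{\zeta-\zeta_j+i\lambda_j^2}.
$$
In $\C_+$ we have $\e^{-S(0)/\Im\zeta}\le|\Pi|\le1$ and $|\Pi|\le\lambda_j^{-3}|1+\zeta\lambda_j|$. Note that $|1+\zeta\lambda_j|\le1/2$ implies $\lambda_j^{-1}\le2|\zeta|$. So, by \eqref{eq:b-bound}, the functions $\Pi b_s/(\zeta+i)^4$ and $\Pi b_s^*/(\zeta+i)^4$ are uniformly bounded in $\C_+$. They are analytic across $\R$ and have the same modulus there. By Lemma \ref{lmm:phi}(ii) and the bound $\Re S\ge\Re[\lambda_1^2/(1+\zeta\lambda_1)]$ in the right half-plane, their product has modulus at least $x^{-9}/C$ at the points $x\e^{i\vartheta}$, $x\ge2$.

In their canonical factorizations the outer factors therefore coincide, and there are no singular factors. So $b_s/b_s^*$ is a unimodular constant times a quotient of Blaschke products. For $\eta\in\C_+$ put
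$$
y_x(\eta)=\arg(1-x/\eta)=\int_0^x\frac{\Im\eta}{|\eta-t|^2}\,\d t .
$$
Then, for $x>0$,
\begin{equation}\label{eq:arg}
\arg b_s(x)=\arg b_s(0)+\sum_{\eta\in\C_+,\,E_s(\eta)=0}y_x(\eta)-\sum_{\eta\in\C_+,\,E_s^*(\eta)=0}y_x(\eta).
\end{equation}
The lower bound at $x\e^{i\vartheta}$ also applies to the Blaschke products. Since the zeros avoid a sector around the positive axis and a disc around $0$, it gives
\begin{equation}\label{eq:blaschke}
\sum_{\eta\in\C_+,\,\phi(\eta)=c(s)}\frac{\Im\eta}{|\eta-x|^2}\le C\,\frac{\log(2+x)}{1+x},\qquad x\ge0 .
\end{equation}

Now let $s\in[s_0,s_0+M^{-1/4}]$. We have $\arg A(s,z)=\arg b_s(M\rho(s)/\rho(s_0))$. By \eqref{eq:blaschke}, this differs from $\arg b_s(M)$ by $O(M^{-1/4}\log M)$. The term $\arg b_s(0)$ is continuous in $s$. It remains to show that the two sums in \eqref{eq:arg}, with $x=M$, have oscillation $o(1)$.

\emph{Step 2: truncation and the choice of $c_0$.} Write $y=y_M$. This is a positive harmonic function in $\C_+$, and by \eqref{eq:blaschke} both sums are $O(\log^2M)$. We may replace $y$ by $\tilde y=(y-M^{-5})^+$. Indeed, the $O(M^4)$ zeros with $|\eta|\le M^2$ cause an error $O(1/M)$. The others contribute $O(M^{-1}\log M)$, by \eqref{eq:blaschke} with $x=M^2$.

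The set $\mathcal R=\{\eta\in\C_+:\phi(\eta)\in V,\ y(\eta)\ge M^{-5}\}$ is compact. Since $y(\eta)\le\pi-\arg\eta$, on $\mathcal R$ we have $\vartheta\le\arg\eta\le\pi-M^{-5}$. Also $1/C\le|\eta|\le CM^6$ there. Polar coordinates give $\int_{\mathcal R}y\,(\Im\eta)^{-2}\le C\log^2M$, the integral being with respect to area.

Put $\delta=M^{-1/10}$ and $\Omega=\{\eta\in\C_+:|\phi(\eta)-c_0|<2\delta\}$. By Fubini's theorem and the Borel--Cantelli lemma, for almost every $c_0\in I$ and all large $n$,
\begin{equation}\label{eq:area}
\int_{\Omega\cap\mathcal R}y\,(\Im\eta)^{-2}\le\delta^{3/4}.
\end{equation}
Fix $c_0$ for which this and Lemma \ref{lmm:holder} hold. Then $|c(s)-c_0|\le\delta$ on our interval for large $n$, so all the zeros in \eqref{eq:arg} lie in $\Omega$. Call a component of $\Omega$ \emph{small} if its hyperbolic diameter in $\C_+$ is at most $\varepsilon=\delta^{1/4}$, and \emph{large} otherwise.

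\emph{Step 3: small components.} By the argument principle, the numbers of zeros of $E_s$ and of $E_s^*$ in a small component do not depend on $s$. By Harnack's inequality, the oscillation of $\tilde y$ on such a component is at most $C\varepsilon\inf y$. So the contribution of the small components oscillates by $O(\varepsilon\log^2M)=o(1)$.

\emph{Step 4: large components.} We use Beurling's projection estimate \cite[Chapter 3]{Ah} in the following form. Let $u$ be subharmonic in the disc $|\zeta-\eta|<a$, with $0\le u\le K$, and let $u$ vanish on a curve joining $\eta$ to the boundary. Then $u(\zeta)\le CK\sqrt{|\zeta-\eta|/a}$.

Let $\eta\in\mathcal R$ lie in a large component, and take $a=\varepsilon\Im\eta/10$. The component contains a curve as above. By Lemma \ref{lmm:phi}(ii), the estimate applies to $u=\log^+(|\phi-c_0|/2\delta)$ with $K=C\log M$. So $|\phi-c_0|\le C\delta$ within distance $a/\log^2M$ of $\eta$. By Cauchy's estimate,
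\begin{equation}\label{eq:flat}
|\phi'(\eta)|\le\frac{C\delta\log^2M}{\varepsilon\Im\eta}.
\end{equation}

The last step uses the sub-mean-value property of counting functions, as in \cite{Sh}. For complex $c'$ with $|c'-c_0|<2\delta$, let $N(c')$ be the sum of $\tilde y$ over the zeros of $\phi-c'$ in the large components. Only zeros in $\mathcal R$ contribute, so $N$ is continuous. Away from finitely many critical values, it is locally a finite sum of subharmonic functions. Hence $N$ is subharmonic. A change of variables, \eqref{eq:flat} and \eqref{eq:area} give
$$
N(c(s))\le\frac1{\pi\delta^2}\int_{\text{large components}}\tilde y\,|\phi'|^2
\le C\varepsilon^{-2}\delta^{3/4}\log^4M=C\delta^{1/4}\log^4M .
$$
This tends to zero, so the large components contribute $o(1)$ to each sum in \eqref{eq:arg}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

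\bibitem{Ah} {\sc L.~V. Ahlfors}, {\em Conformal Invariants}, McGraw-Hill, New York, 1973.

\bibitem{Ar} {\sc J.~Arteche}, {\em Gaussian semiparametric estimation in seasonal/cyclical long memory time series}, Kybernetika, 36 (2000), pp.~279--310.

\bibitem{BM} {\sc P.~Breuer and P.~Major}, {\em Central limit theorems for non-linear functionals of Gaussian fields}, J. Multivariate Anal., 13 (1983), pp.~425--441.

\bibitem{CZ} {\sc Y.~Chen and H.~Zhou}, {\em Parameter estimation for an Ornstein--Uhlenbeck process driven by a general Gaussian noise}, arXiv:2002.09641 (2020).

\bibitem{De} {\sc S.~A. Denisov}, {\em Continuous analogs of polynomials orthogonal on the unit circle and Krein systems}, Int. Math. Res. Surv., (2006), Art. ID 54517.

\bibitem{DM} {\sc R.~L. Dobrushin and P.~Major}, {\em Non-central limit theorems for non-linear functionals of Gaussian fields}, Z. Wahrsch. Verw. Gebiete, 50 (1979), pp.~27--52.

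\bibitem{DEV} {\sc S.~Douissi, K.~Es-Sebaiy, and F.~G. Viens}, {\em Berry--Ess\'een bounds for parameter estimation of general Gaussian processes}, arXiv:1706.02420 (2017).

\bibitem{EC} {\sc K.~Es-Sebaiy and Y.~Chen}, {\em New Berry--Esseen bounds for parameter estimation of Gaussian processes observed at high frequency}, arXiv:2603.05163 (2026).

\bibitem{Gi} {\sc L.~Giraitis}, {\em Convergence of certain nonlinear transformations of a Gaussian sequence to self-similar processes}, Lithuanian Math. J., 23 (1983), pp.~31--39.

\bibitem{HN} {\sc Y.~Hu and D.~Nualart}, {\em Parameter estimation for fractional Ornstein--Uhlenbeck processes}, Statist. Probab. Lett., 80 (2010), pp.~1030--1038.

\bibitem{HNZ} {\sc Y.~Hu, D.~Nualart, and H.~Zhou}, {\em Parameter estimation for fractional Ornstein--Uhlenbeck processes of general Hurst parameter}, Stat. Inference Stoch. Process., 22 (2019), pp.~111--142.

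\bibitem{Kr} {\sc M.~G. Krein}, {\em Continuous analogues of propositions on polynomials orthogonal on the unit circle}, Dokl. Akad. Nauk SSSR, 105 (1955), pp.~637--640.

\bibitem{La} {\sc J.~Lamperti}, {\em Semi-stable stochastic processes}, Trans. Amer. Math. Soc., 104 (1962), pp.~62--78.

\bibitem{MP} {\sc N.~Makarov and A.~Poltoratski}, {\em Etudes in the inverse spectral problem, II}, arXiv:2509.10699 (2025).

\bibitem{NV} {\sc L.~Neufcourt and F.~G. Viens}, {\em A third-moment theorem and precise asymptotics for variations of stationary Gaussian sequences}, arXiv:1603.00365 (2016).

\bibitem{NP} {\sc I.~Nourdin and G.~Poly}, {\em Convergence in law in the second Wiener/Wigner chaos}, Electron. Commun. Probab., 17 (2012), no.~36; corrected version arXiv:1205.2684.

\bibitem{R61} {\sc M.~Rosenblatt}, {\em Independence and dependence}, in Proc. 4th Berkeley Sympos. Math. Statist. Probab., vol.~II, 1961, pp.~431--443.

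\bibitem{R81} {\sc M.~Rosenblatt}, {\em Limit theorems for Fourier transforms of functionals of Gaussian sequences}, Z. Wahrsch. Verw. Gebiete, 55 (1981), pp.~123--132.

\bibitem{Se} {\sc B.~A. Sevast'yanov}, {\em A class of limit distributions for quadratic forms of normal stochastic variables}, Theory Probab. Appl., 6 (1961), pp.~337--340.

\bibitem{Sh} {\sc J.~H. Shapiro}, {\em The essential norm of a composition operator}, Ann. of Math. (2), 125 (1987), pp.~375--404.

\bibitem{SV} {\sc T.~Sottinen and L.~Viitasaari}, {\em Parameter estimation for the Langevin equation with stationary-increment Gaussian noise}, arXiv:1603.00390 (2016).

\bibitem{T75} {\sc M.~S. Taqqu}, {\em Weak convergence to fractional Brownian motion and to the Rosenblatt process}, Z. Wahrsch. Verw. Gebiete, 31 (1975), pp.~287--302.

\bibitem{VT} {\sc M.~S. Veillette and M.~S. Taqqu}, {\em Properties and numerical evaluation of the Rosenblatt distribution}, Bernoulli, 19 (2013), pp.~982--1005.

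\end{thebibliography}
\end{document}
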